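# On the Law of the Iterated Logarithm for a Resubstitution Error Estimate

Claude

*Autonomous unpublished manuscript*

**Summary:** The resubstitution estimate of the partitioning rule can be asymptotically normal and yet violate the law of the iterated logarithm. We find its exact almost sure fluctuations for cubic partitions of size proportional to $n^{-a}$, $0<a<1/d$, under regularity conditions on the density and on the level sets of the a posteriori probability. In this setting the classical law holds if and only if the a posteriori probability is within $u$ of $1/2$ with probability $o(\log\log(1/u)/\log(1/u))$. If ties have positive probability, a law of the single logarithm takes its place. For any distribution without ties and any partitions satisfying the usual consistency conditions, the classical law holds if only polylogarithmically many different partitions are used while the sample size doubles. This bound on the number of partitions cannot be relaxed.

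**Key Words:** error estimation, law of the iterated logarithm, margin condition, partitioning classification rule

## 1. Introduction

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ with values in $\mathbb R^d\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\lambda$ for Lebesgue measure, and put
$$D(x)=\mathbf P\{Y=0\mid X=x\}-\mathbf P\{Y=1\mid X=x\},\qquad Q(u)=\mathbf P\{|D(X)|\le u\}.$$
Thus $Q(0)$ is the probability of a tie. Let $\xi_i=1-2Y_i$, and let $s(x)=1$ if $D(x)\ge0$ and $s(x)=-1$ otherwise. The Bayes rule errs on the $i$th observation when $\xi_i\ne s(X_i)$. Its error probability is $L^*$, and $\hat L_n^*$ denotes its error frequency on the first $n$ observations.

Given a finite or countable Borel partition $\mathcal P_n$, the partitioning rule takes a majority vote in the cell $A_n(x)$ containing $x$. The fraction of the training sample that it misclassifies is the resubstitution estimate
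$$\hat L_n=\frac12-\frac1{2n}\sum_{A\in\mathcal P_n}|S_n(A)|,\qquad S_n(A)=\sum_{i=1}^n\xi_iI_{\{X_i\in A\}}.$$
Set
$$W_n=\sqrt n\,(\hat L_n-\mathbf E\hat L_n),\qquad W_n^*=\sqrt n\,(\hat L_n^*-L^*).$$
We ask whether $W_n$ inherits the Hartman–Wintner law from $W_n^*$, that is, whether
$$\limsup_{n\to\infty}\frac{\pm W_n}{\sqrt{2\log\log n}}=\sqrt{L^*(1-L^*)}\quad\text{a.s.}\tag{1}$$
Statements containing $\pm$ are meant for each sign separately.

The obstacle is that the partition moves as the sample grows. Grids with $\omega$ and $\omega'$ cells per unit length are out of phase when $|\omega-\omega'|$ is large, even if $\omega'/\omega$ is close to one. Where the vote is close, each new grid therefore adds nearly independent noise, although the data have hardly changed. This noise can vanish in the central limit theorem and still dominate the almost sure behaviour.

## 2. Almost Sure Fluctuations

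For arbitrary partitions, the bounded difference inequality gives $W_n=O(\sqrt{\log n})$ a.s. (see Devroye, Györfi and Lugosi (1996), Chapter 23). Györfi and Horváth (1998) obtained asymptotic normality for partitions into rectangles when $X$ has a density and $Q(0)=0$. Horváth (1999) treated the deleted estimate as well. We know of no sharper almost sure result for $\hat L_n$.

For global errors of kernel density estimates the iterated logarithm is the right scale (Giné and Mason (2004), Gao (2008)). The single logarithm is familiar from arrays whose rows are independent (Hu and Weber (1992)). We show that both scales occur for $\hat L_n$, and we locate the transition.

Let $\mathcal C_\omega$ be the partition into the cubes $\prod_{l=1}^d[k_l/\omega,(k_l+1)/\omega)$, $k\in\mathbb Z^d$. In the first two theorems
$$\mathcal P_n=\mathcal C_{1/h_n},\qquad 1/h_n=\omega_n+O(1),\qquad \omega_n=\gamma n^a,\tag{2}$$
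where $\gamma>0$ and $0<a<1/d$. We assume there that $X$ has a bounded density $f$, and that for some $\beta\in(0,1]$ and $C<\infty$, all $r>0$ and all real $u$,
$$\mathbf E\|X\|^\beta<\infty,\qquad \mu\Big\{x:\sup_{\|y-x\|<r}|f(y)-f(x)|>r^\beta\Big\}\le Cr^\beta,\tag{3}$$
$$\mu\big\{x:\text{ the open $r$-ball at $x$ meets both }\{D>u\}\text{ and }\{D\le u\}\big\}\le Cr^\beta.\tag{4}$$

Let $U,U_1,\ldots,U_d$ be independent and uniform on $[0,1]$, let $R=\sqrt{U_1\cdots U_d}$, and define
$$v(\theta)=\frac1{2\pi}\,\mathbf E\int_{UR}^{U}\frac{e^{-\theta^2/(1+y)}}{\sqrt{1-y^2}}\,dy,\qquad\theta\ge0.$$
For $d=1$ one finds $v(0)=\frac1{2\pi}-\frac18$. Finally put
$$u_n=\sqrt{\omega_n^d/n},\qquad\theta_n(x)=\frac{\sqrt{f(x)}\,|D(x)|}{u_n},\qquad v_n=\mathbf Ev(\theta_n(X)),\qquad b_n=\sqrt{2av_n\log n}.$$

The first theorem says that, in every short stretch of sample sizes, $W_k$ reaches both edges of a band of half-width $b_n$ around $W_n^*$, up to the stated error.

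**Theorem 1** *Assume (2), (3) and (4). Then, almost surely,*
$$\max_{n\le k\le n+n/\log n}(\pm W_k)=\pm W_n^*+b_n+o\big(b_n+\sqrt{\log\log n}\big).\tag{5}$$
*Consequently, if $L^*>0$, then*
$$\limsup_{n\to\infty}\frac{\pm W_n}{\sqrt{2L^*(1-L^*)\log\log n}+b_n}=1\quad\text{a.s.}$$

**Theorem 2** *Assume (2), (3) and (4), and let*
$$\kappa=\limsup_{u\downarrow0}\ Q(u)\,\frac{\log(1/u)}{\log\log(1/u)}\in[0,\infty].$$
*Then, almost surely,*
$$\limsup_{n\to\infty}\frac{\pm W_n}{\sqrt{2\log\log n}}=\sqrt{L^*(1-L^*)}+\sqrt{\frac{2a\,v(0)\,\kappa}{1-ad}}\tag{6}$$
*and*
$$\limsup_{n\to\infty}\frac{\pm W_n}{\sqrt{\log n}}=\sqrt{2a\,v(0)\,Q(0)}.\tag{7}$$
*In particular, (1) holds if and only if $\kappa=0$.*

The next theorem concerns general partitions and needs no density. We only require that, for every ball $B$,
$$\sup_{A\in\mathcal P_n,\ A\cap B\ne\emptyset}\operatorname{diam}(A)\to0,\qquad\frac1n\,\big|\{A\in\mathcal P_n:A\cap B\ne\emptyset\}\big|\to0.\tag{8}$$

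**Theorem 3** *(a) Assume (8) and $Q(0)=0$. If at most $M_j\le2^j$ different partitions occur among $\mathcal P_n$, $2^j\le n<2^{j+1}$, then*
$$\max_{2^j\le n<2^{j+1}}|W_n-W_n^*|=o\big(\sqrt{\log(jM_j)}\big)\quad\text{a.s.}$$
*Hence $W_n=o(\sqrt{\log n})$ a.s., and (1) holds if $\log M_j=O(\log j)$.*

*(b) Let $0<a<1/d$, and let $M_j$ be positive integers with $\limsup_j\log M_j/\log j=\infty$. There are cubic partitions with $h_n\asymp n^{-a}$, of which at most $M_j$ are different for $2^j\le n<2^{j+1}$, and a distribution with $X$ uniform on $[0,1]^d$, $D$ continuous and $Q(0)=0$, for which the upper limit in (1) is a.s. infinite.*

**Remark 1.** Condition (3) holds for the uniform density on a cube, and for any bounded Lipschitz density with a finite moment of positive order. Given (3), condition (4) holds, possibly with a smaller $\beta$, if the sets $\{D>u\}$ are unions of a bounded number of convex sets. A polynomial margin condition $Q(u)=O(u^\alpha)$, $\alpha>0$, gives $\kappa=0$.

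**Remark 2.** Let $X$ be uniform on $[-1,1]$, $h_n=n^{-1/3}$ and $D(x)=\operatorname{sgn}(x)\exp(-|x|^{-\alpha})$, $\alpha>0$. Then $D$ is infinitely differentiable, and the hypotheses of Theorem 1 of Györfi and Horváth (1998) hold. Here $Q(u)=(\log(1/u))^{-1/\alpha}$ for small $u$, so (1) holds exactly when $\alpha\le1$. For $\alpha>1$, Theorem 1 and (15) below show that the fluctuations of $W_n$ have exact order $(\log n)^{(1-1/\alpha)/2}$.

**Remark 3.** The proof of Theorem 3(a) also gives $\mathbf E(W_n-W_n^*)^2\to0$. So the variance of the normal limit is $L^*(1-L^*)$, and not $L^*/2$ as printed by Györfi and Horváth (1998). In their Proposition 1, $\rho_0^2-\gamma_0$ should read $\rho_0^2-\gamma_0^2$. Their centering $C_n$ is within $n^{-1/2}$ of $\mathbf E\hat L_n$, so it may be used in all three theorems.

## 3. Proof of Theorem 1

The main task is to find the maximum of many strongly dependent copies of the estimate, one for each grid. We first remove the contribution of the Bayes rule. Let
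$$K_n(\mathcal P)=\frac12\sum_{A\in\mathcal P}|S_n(A)|-\frac12\sum_{i=1}^n\xi_is(X_i).$$
Then $K_n(\mathcal P_n)=n(\hat L_n^*-\hat L_n)$, and so
$$W_n^*-W_n=n^{-1/2}\big(K_n(\mathcal P_n)-\mathbf EK_n(\mathcal P_n)\big).\tag{9}$$
Suppose that an observation $(x,\xi)$ is added to a cell whose label sum is $S$. The change in $K$ is
$$0\ \text{ if }s(x)S>0,\qquad-\xi s(x)\ \text{ if }s(x)S<0,\qquad0\text{ or }1\ \text{ if }S=0.\tag{10}$$

As in Beirlant, Györfi and Lugosi (1994) and Györfi and Horváth (1998), we Poissonize. Let $(N_t)$ be a unit rate Poisson process independent of the data, and put
$$Z(t,\mathcal P)=K_{N_t}(\mathcal P)-\mathbf EK_{N_t}(\mathcal P).$$
This is a sum of independent contributions of the cells. The lemmas used below are proved in Section 5.

**Proposition 1** *Assume (3) and (4), and fix $\delta\in(0,1/22]$. Let $n\to\infty$ along any sequence, and let $M=M(n)\le n^a$ satisfy $\log M/\log\log n\to\infty$. Let $\mathcal I$ be a set of at most $n$ pairs $i=(t,\omega)$ such that*

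*(i) $t/n$ and $\omega/\omega_n$ are $1+O(M^{-\delta})$, uniformly on $\mathcal I$;*

*(ii) the values of $\omega$ can be covered by $O(M)$ intervals of length $M^{-\delta}$;*

*(iii) some $\mathcal I_0\subset\mathcal I$ has at least $M^{1-3\delta}$ elements, whose values of $\omega$ are pairwise at least $M^\delta$ apart.*

*Put $Z_i=n^{-1/2}Z(t,\mathcal C_\omega)$. Then, with probability $1-O(M^{-2\delta})$,*
$$\Big|\max_{i\in\mathcal I}(\pm Z_i)-\sqrt{2v_n\log M}\Big|\le11\sqrt{\delta v_n\log M}+1.\tag{11}$$

**Proof.** Below, $c$ denotes positive constants. These and the implied constants may depend on $\delta$, $a$, $\gamma$, the distribution and the constants in (i) and (ii). For standard normal $G,G'$ with correlation $\rho\in[0,1]$, put
$$p(\theta,\rho)=\mathbf P\{G>\theta,\ G'>\theta\},\qquad\Psi(\theta,\rho)=\int_0^1p(\theta,r\rho)\,dr,\qquad w_n=\mathbf E\Psi(\theta_n(X),1).$$

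*Step 1: covariances.* We show that the covariances of the $Z_i$ are bounded and that, for $i=(t,\omega)$ and $i'=(t',\omega')$,
$$\operatorname{Cov}(Z_i,Z_{i'})=\begin{cases}w_n+O(M^{-c})&\text{if }|\omega-\omega'|\le M^{-\delta},\\ w_n-v_n+O(M^{-c})&\text{if }|\omega-\omega'|\ge M^{\delta}.\end{cases}\tag{12}$$

We use the following identity (Last and Penrose (2017), Theorem 20.2). Let $\eta$ be a Poisson process with finite intensity measure $\Lambda$. Obtain $\eta_r$ by keeping each point with probability $r$ and adding an independent Poisson process of intensity $(1-r)\Lambda$. Let $\nabla_zF$ be the change in $F$ caused by adding the point $z$. If $\nabla F$ and $\nabla F'$ are bounded, then
$$\operatorname{Cov}(F(\eta),F'(\eta))=\int_0^1\!\!\int\mathbf E\{\nabla_zF(\eta)\,\nabla_zF'(\eta_r)\}\,\Lambda(dz)\,dr.$$

Take for $\eta$ the arrival times in $[0,2n]$, marked by the pairs $(X_k,\xi_k)$, and assume $\omega\ge\omega'$. For a point $x$, let $A\in\mathcal C_\omega$ and $A'\in\mathcal C_{\omega'}$ be its cells, and let $\rho(x)=\lambda(A\cap A')/\lambda(A)$. Let $S$ be the label sum of $\eta$ in $[0,t]\times A$, and $S'$ that of $\eta_r$ in $[0,t']\times A'$. By (10),
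$$\operatorname{Cov}(Z_i,Z_{i'})=\frac{\min(t,t')}n\int\!\!\int_0^1e(x,r)\,dr\,\mu(dx),$$
where $|e|\le1$ and
$$\big|e(x,r)-\mathbf P\{s(x)S<0,\ s(x)S'<0\}\big|\le\mathbf P\{SS'=0\}.$$
In particular the covariances are bounded.

Put $\ell=M^{-\delta/2}$ and $\varepsilon=M^{-c_1}$. Here $c_1>0$ is so small that, for large $n$,
$$\ell^\beta\le\varepsilon^{2d+5},\qquad u_n^2\le\varepsilon^{d+3}.$$
Tile $\mathbb R^d$ by cubes $H$ of side $\ell$, and let $H^+$ be the concentric cube of side $3\ell$. Call $H$ *good* if $H\subset[-1/\varepsilon,1/\varepsilon]^d$ and the following hold on $H^+$:

- $\inf f\ge\varepsilon^{d+1}$ and $\sup f\le(1+\varepsilon^{d+3})\inf f$;
- for each integer $k$ with $|k|\le\varepsilon^{-d-3}$, the indicator of $\{D>k\varepsilon u_n\}$ is constant.

The points of $[-1/\varepsilon,1/\varepsilon]^d$ with $f<2\varepsilon^{d+1}$ have $\mu$-measure $O(\varepsilon)$. Applying (3) and (4) with radius $3\sqrt d\,\ell$, we see that the cubes which are not good have total measure
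$$O(\varepsilon^\beta+\varepsilon+\varepsilon^{-d-3}\ell^\beta)=O(\varepsilon^\beta).$$

Let $x$ lie in a good cube $H$. Since $1/\omega=O(1/M)$, both $A$ and $A'$ lie in $H^+$. Put $m=f(x)/u_n^2\ge\varepsilon^{-2}$. Separating the points counted in both sums, write $S=S_0+S_1$ and $S'=S_0+S_2$. The variables $S_0,S_1,S_2$ are independent, each is a difference of independent Poisson variables, and
$$\frac{\operatorname{Var}S_0}m=r\rho(x)+O(\varepsilon^{d+3}),\qquad\frac{\operatorname{Var}S_l}m=1-r\rho(x)+O(\varepsilon^{d+3}),\quad l=1,2.$$
There are two cases.

In the first case, $D$ has constant sign and $|D|/u_n\ge\varepsilon^{-d-2}/2$ on $H^+$. Then $\theta_n\ge1/(2\varepsilon)$ on $H^+$, and both $s(x)\mathbf ES$ and $s(x)\mathbf ES'$ are at least $c\sqrt m/\varepsilon$. By Chebyshev's inequality, $e(x,r)=O(\varepsilon^2)$. Also $p(\theta_n(y),\cdot)=O(\varepsilon^2)$ for all $y\in H$.

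In the second case, $D/u_n$ varies by at most $\varepsilon$ on $H^+$ and is bounded there by $\varepsilon^{-d-2}$. Then $\theta_n$ varies by $O(\varepsilon)$ on $H^+$, and both $s(x)\mathbf ES/\sqrt m$ and $s(x)\mathbf ES'/\sqrt m$ equal $\theta_n(x)+O(\varepsilon)$. By the mean central limit theorem (Esseen (1958)), any Poisson variable can be coupled with a normal variable of the same mean and variance, with $L_1$ distance bounded by an absolute constant. Apply this to $S_0,S_1,S_2$ independently. We obtain standard normal $G,G'$ with correlation $r\rho(x)$ such that
$$\mathbf E\Big|\frac{s(x)S}{\sqrt m}-\theta_n(x)-G\Big|+\mathbf E\Big|\frac{s(x)S'}{\sqrt m}-\theta_n(x)-G'\Big|=O(\varepsilon).$$
Outside an event of probability $O(\sqrt\varepsilon)$, therefore, $s(x)S$ and $s(x)S'$ are nonzero and have the signs of $\theta_n(x)+G$ and $\theta_n(x)+G'$.

Let $\theta_H$ be the value of $\theta_n$ at the centre of $H$. In both cases $e(x,r)=p(\theta_H,r\rho(x))+O(\sqrt\varepsilon)$. Since $f$ is nearly constant on $H$,
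$$\operatorname{Cov}(Z_i,Z_{i'})=\sum_{H\text{ good}}\frac{\mu(H)}{\lambda(H)}\int_H\Psi(\theta_H,\rho(x))\,dx+O(M^{-c}).\tag{13}$$
By Lemma 1, $\Psi$ is Lipschitz in $\rho$, uniformly in $\theta$.

Suppose that $|\omega-\omega'|\le M^{-\delta}$. Near a good cube, corresponding hyperplanes of the two grids are $O(M^{-\delta}/\varepsilon)=O(\varepsilon)$ cell widths apart. Hence $\rho(x)=1-O(\varepsilon)$ outside a fraction $O(\varepsilon)$ of $H$, and the average of $\Psi(\theta_H,\rho(x))$ over $H$ is $\Psi(\theta_H,1)+O(\varepsilon)$.

Suppose that $|\omega-\omega'|\ge M^\delta$. For $x$ uniform on $H$, $\rho(x)$ is a product of $d$ independent one-dimensional overlaps. Lemma 2 lets us replace these, one at a time, by $\sqrt{U_1},\ldots,\sqrt{U_d}$. The average over $H$ is thus $\mathbf E\Psi(\theta_H,R)+O(M^{-\delta/2})$, and by Lemma 1
$$\mathbf E\Psi(\theta_H,R)=\Psi(\theta_H,1)-v(\theta_H).$$
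In (13) we may now replace $\theta_H$ by $\theta_n(x)$ and restore the omitted cubes, at a cost of $O(M^{-c})$. This proves (12).

*Step 2: the Gaussian maximum.* Let $(G_i)$ be a centered Gaussian vector with the covariances of $(Z_i)$, and let $\bar G$ be its average over $\mathcal I_0$. Any value of $\omega$ is at distance less than $M^\delta$ from at most two of the values in $\mathcal I_0$. Hence (12) gives
$$\operatorname{Cov}(G_i,\bar G)=w_n-v_n+O(M^{-c}),\qquad\operatorname{Var}\bar G=w_n-v_n+O(M^{-c}).$$
Since $w_n\le13v_n$ by Lemma 1, there is a number $\hat v=v_n+O(M^{-c})$ such that
$$\operatorname{Var}(G_i-\bar G)\le\hat v,\qquad\operatorname{Var}\bar G\le13\hat v,\qquad\operatorname{Var}G_i\le13\hat v\qquad(i\in\mathcal I).$$

Choose one representative from $\mathcal I$ for each interval in (ii). By the Gaussian tail bound, the following hold with probability $1-O(M^{-2\delta})$:

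- $G_i-\bar G\le\sqrt{2(1+2\delta)\hat v\log M}$ for all representatives $i$;
- $\bar G\le\sqrt{52\,\delta\hat v\log M}$;
- every $G_i$ is within $1/4$ of its representative.

The last item concerns at most $n$ differences, each of variance $O(M^{-c})$, and $M$ exceeds every power of $\log n$.

For distinct $i,i'\in\mathcal I_0$ we have $\mathbf E(G_i-G_{i'})^2=2v_n+O(M^{-c})$. Compare with independent normal variables by the Sudakov–Fernique inequality. This gives
$$\mathbf E\max_{\mathcal I_0}G_i\ge\sqrt{2(1-4\delta)v_n\log M}-o(1).$$
By Gaussian concentration, the maximum falls below its mean by more than $\sqrt{52\,\delta\hat v\log M}$ with probability at most $M^{-2\delta}$. (Both inequalities are in Boucheron, Lugosi and Massart (2013).) Thus (11) holds for $(G_i)$, with $1/2$ in place of the final $1$.

*Step 3: normal approximation.* Put $h=1/\omega_n$ and $T=h^{-1/(8d)}$. Tile $\mathbb R^d$ by half-open cubes of side $\sqrt h$, and call those inside $[-T,T]^d$ blocks. Their number is $J=O(h^{-1/8-d/2})$. Write
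$$Z_i=V_{0,i}+\sum_{j=1}^JV_{j,i},$$
where $V_{j,i}$, $j\ge1$, is the centered contribution of the cells contained in the $j$th block. The vectors $V_j=(V_{j,i})_{i\in\mathcal I}$, $1\le j\le J$, are independent. For each $i$, the remaining cells have total measure $O(T^{-\beta}+T^d\sqrt h)=O(n^{-c})$. By (10) and Lemma 3, for every fixed $q\ge3$,
$$\|V_{0,i}\|_q=O(n^{-c}),\qquad\|V_{j,i}\|_q=O(h^{d/4})\quad(j\ge1),$$
with $c$ independent of $q$.

Let $V_0',\ldots,V_J'$ be jointly Gaussian and centered, with the same covariances as $V_0,\ldots,V_J$. They satisfy the same bounds, $V_1',\ldots,V_J'$ are independent, and the sum of all $J+1$ vectors is distributed as $(G_i)$. Taking $q$ large, we find that $\|V_0\|_\infty$ and $\|V_0'\|_\infty$ exceed $1/8$ with probability $O(1/n)$, and that
$$\sum_{j=1}^J\mathbf E\big(\|V_j\|_\infty^3+\|V_j'\|_\infty^3\big)=O(Jn^{3/q}h^{3d/4})=O(n^{-a/10}).$$

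We now use Lindeberg's method with a smoothed maximum, following Chatterjee (2005); see also Chernozhukov, Chetverikov and Kato (2014). Let $\phi$ be a fixed smooth function that increases from $0$ to $1$ on $[1/16,1/8]$ and is constant on either side. For real $x$ put
$$g(z)=\phi\Big(\frac1{16\log n}\log\sum_{i\in\mathcal I}e^{16z_i\log n}-x\Big).$$
Then $I_{\{\max z_i>x+1/8\}}\le g(z)\le I_{\{\max z_i>x\}}$. The absolute values of the third partial derivatives of $g$ have sum $O(\log^2n)$. Replacing the $V_j$ by the $V_j'$ one at a time, Taylor's formula gives
$$\mathbf Eg\Big(\sum_{j\ge1}V_j\Big)-\mathbf Eg\Big(\sum_{j\ge1}V_j'\Big)=O(n^{-a/10}\log^2n).$$
Consequently, uniformly in $x$,
$$\mathbf P\{\max Z_i>x+3/8\}\le\mathbf P\{\max G_i>x\}+O(n^{-a/11}),$$
and the same holds with $Z$ and $G$ interchanged. Since $n^{-a/11}\le M^{-2\delta}$, Step 2 yields (11) for $(Z_i)$. The argument for $(-Z_i)$ is identical. □

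**Proof of Theorem 1.** Fix $\delta\in(0,1/22]$. Let $n_1=2$ and $n_{l+1}=n_l+\lceil n_l^{1-a\delta}\rceil$, so that $n_l\asymp l^{1/(a\delta)}$. Apply Proposition 1 with
$$n=n_l,\qquad M=n^a,\qquad\mathcal I=\{(k,1/h_k):n_l\le k<n_{l+1}\}.$$
By (2), the numbers $1/h_k$ cross an interval of length of order $M^{1-\delta}$ in bounded steps. So (i), (ii) and (iii) hold. The failure probabilities are $O(l^{-2})$, and hence (11) holds a.s. for all large $l$.

For large $n$, the window $[n,n+n/\log n]$ contains one of the intervals $[n_l,n_{l+1})$. It is also covered by such intervals with $n_l/n=1+O(1/\log n)$. Since $\theta v'(\theta)$ is bounded (Lemma 1),
$$b_k^2=b_n^2+O(1)\quad\text{whenever }k/n=1+O(1/\log n).\tag{14}$$
Letting $\delta$ tend to zero along a sequence, we obtain, almost surely,
$$\max_{n\le k\le n+n/\log n}\big(\pm k^{-1/2}Z(k,\mathcal P_k)\big)=b_n+o\big(b_n+\sqrt{\log\log n}\big).$$

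By (9) and Lemma 4, $k^{-1/2}Z(k,\mathcal P_k)$ differs from $W_k^*-W_k$ by $o(\sqrt{\log\log k})$ if $Q(0)=0$. If $Q(0)>0$, the difference is $O(\sqrt{\log\log k})$, and this is $o(b_k)$ because $v_k\ge v(0)Q(0)$.

Finally, by Hoeffding's inequality and the Borel–Cantelli lemma, the centered number of Bayes errors among observations $n+1,\ldots,k$ is a.s. $O(\sqrt n)$, uniformly over the window. Thus $W_k^*=W_n^*+O(1)$ there, and (5) follows. The second assertion follows from (5), (14) and the Hartman–Wintner law. □

## 4. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Dominated convergence gives $v_n\to v(0)Q(0)$, so (7) follows from (5).

Fix $\varepsilon\in(0,1)$. For every $T>0$ we have $\mathbf P\{f(X)<y\}\le(2T)^dy+O(T^{-\beta})$, so this probability is polynomially small as $y\downarrow0$. If $|D(x)|>u_n^{1-\varepsilon}$ and $f(x)\ge u_n^\varepsilon$, then $\theta_n(x)\ge u_n^{-\varepsilon/2}$. If $|D(x)|\le u_n^{1+\varepsilon}$, then $\theta_n(x)=O(u_n^\varepsilon)$. By Lemma 1,
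$$(v(0)-o(1))\,Q(u_n^{1+\varepsilon})\le v_n\le v(0)\,Q(u_n^{1-\varepsilon})+O(n^{-c}).\tag{15}$$
Now $Q$ is monotone and $\log(1/u_n)\sim\frac{1-ad}2\log n$. Letting $\varepsilon\to0$, we get
$$\limsup_{n\to\infty}\frac{b_n^2}{2\log\log n}=\kappa':=\frac{2a\,v(0)\,\kappa}{1-ad}.$$
With (5), this gives the upper bound in (6).

For the lower bound we must show that the extremes of the two terms in (5) occur together. Choose $n_l\to\infty$ along which $b_n^2/(2\log\log n)\to\kappa'$, and let $E=\bigcup_l[n_l^{1-\varepsilon},n_l]$. Since $v_n$ is nonincreasing, the lower limit of $b_n^2/(2\log\log n)$ along $E$ is at least $(1-\varepsilon)\kappa'$. If $L^*=0$, then $W_n^*=0$ and we are done.

Otherwise, fix an integer $q\ge2$. Consider the event that $\pm$ the centered number of Bayes errors among observations $q^{i-1}+1,\ldots,q^i$ exceeds
$$(1-\varepsilon)\sqrt{2L^*(1-L^*)(q^i-q^{i-1})\log i}.$$
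These events are independent. By the moderate deviation estimate for the binomial law, the $i$th has probability at least $1/i$ for large $i$. Moreover $\sum_{i:\,q^i\in E}1/i=\infty$, because every sufficiently remote interval $[n_l^{1-\varepsilon},n_l]$ contributes at least $\varepsilon/2$. So infinitely many of the events with $q^i\in E$ occur.

Bound the contribution of the first $q^{i-1}$ observations by the Hartman–Wintner law, and let $q\to\infty$. The upper limit of $\pm W_n^*/\sqrt{2\log\log n}$ along $E$ is then at least $(1-\varepsilon)\sqrt{L^*(1-L^*)}$. Apply (5) and let $\varepsilon\to0$. □

**Proof of Theorem 3.** (a) Fix $\varepsilon>0$ and write $K=K_n(\mathcal P_n)$. Let $K^{(i)}$ be its value with the $i$th observation removed, and let $\mathcal F_i$ be generated by the first $i$ observations. The martingale differences of $K-\mathbf EK$ are
$$d_i=\mathbf E\{K-K^{(i)}\mid\mathcal F_i\}-\mathbf E\{K-K^{(i)}\mid\mathcal F_{i-1}\},\qquad|d_i|\le2.$$
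By (10), $K=K^{(i)}$ unless $X_i$ falls into a set $B^{(i)}$ determined by the other observations. This set is distributed as $B_{n-1,n}$ of Lemma 4. Thus
$$\mathbf E\{d_i^2\mid\mathcal F_{i-1}\}\le\mathbf E\{\mu(B^{(i)})\mid\mathcal F_{i-1}\}\le\varepsilon+\mathbf P\{\mu(B^{(i)})>\varepsilon\mid\mathcal F_{i-1}\}.$$
In particular $\operatorname{Var}K=o(n)$, as used in Remark 3. By Lemma 4 and Markov's inequality, the conditional variances have sum at most $2\varepsilon n$, except with probability $e^{-cn}/\varepsilon$. The martingale Bernstein inequality of Freedman (1975) now gives, for large $j$ and $2^j\le n<2^{j+1}$,
$$\mathbf P\Big\{|K-\mathbf EK|>\sqrt{40\,\varepsilon n\log(jM_j)}\Big\}\le2(jM_j)^{-8}+e^{-cn}/\varepsilon.\tag{16}$$

Divide $[2^j,2^{j+1})$ into $j^2M_j$ intervals of length $r=2^j/(j^2M_j)$. In each interval, mark the first index at which each partition is used. There are at most $j^2M_j^2$ marked indices. By (16) and Lemma 4, almost surely
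$$Z(n,\mathcal P_n)=o\big(\sqrt{2^j\log(jM_j)}\big)$$
uniformly over the marked indices.

Every index $k$ in $[2^j,2^{j+1})$ has a marked index $n\in[k-r,k]$ with $\mathcal P_n=\mathcal P_k$. By Lemma 5, the probability that $|Z(k,\mathcal P_n)-Z(n,\mathcal P_n)|>2^{j/2}$ for some such pair is
$$O(j^2M_j^2\,r^2\,2^{-2j})=O(j^{-2}).$$
So the bound on $Z(n,\mathcal P_n)$ extends to all indices. Lemma 4 and (9) complete the proof.

(b) For $n=2^j$ let $M=\min(M_j,\lfloor n^a\rfloor)$ and $t_l=\lceil n(1+l/M)\rceil$, $0\le l\le M$. Use cubes of side $t_l^{-a}$ for the sample sizes in $[t_l,t_{l+1})$. These partitions satisfy (8).

Choose a subsequence of $j$ along which $y_j=\sqrt{\log j/\log M}$ is less than one and decreases strictly to zero. Take $\gamma=1$, let $X$ be uniform on $[0,1]^d$, and put $D(x)=\psi(x_1)$. Here $\psi$ is continuous, strictly increasing on $[0,1]$ and constant on either side, with
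$$\psi(0)=0,\qquad\psi(1)=1,\qquad\psi(y_j)=u_{2^j}\ \text{ along the subsequence}.$$
Then (3) and (4) hold, $Q(0)=0$, and $v_{2^j}\ge v(1)y_j$.

Apply Proposition 1 along the subsequence, with $\delta=1/250$ and $\mathcal I=\{(t_l,t_l^a):0\le l\le M^{1-\delta}\}$. Conditions (i) and (ii) are clear. Condition (iii) holds because consecutive values of $t_l^a$ differ by at least $cn^a/M\ge c$. The failure probabilities are summable, since $M$ exceeds every power of $j$. Hence, almost surely, for large $j$ in the subsequence,
$$\max_{\mathcal I}(\pm Z_i)\ge0.7\sqrt{v(1)y_j\log M}-1=0.7\sqrt{v(1)\log j/y_j}-1.$$
This is of larger order than $\sqrt{\log j}\sim\sqrt{\log\log n}$. The claim follows from Lemma 4, (9) and the Hartman–Wintner law. □

## 5. Auxiliary Lemmas

**Lemma 1** *For $\theta\ge0$ and $0\le\rho\le1$,*
$$0\le\partial_\rho\Psi(\theta,\rho)\le\frac1{2\pi},\qquad v(\theta)=\Psi(\theta,1)-\mathbf E\Psi(\theta,R),\qquad\Psi(\theta,1)\le13\,v(\theta).$$
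*The function $v$ is positive, continuous and decreasing, $v(\theta)\le v(0)e^{-\theta^2/2}$, and $\theta v'(\theta)$ is bounded.*

**Proof.** The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. Thus
$$\partial_\rho p(\theta,\rho)=\frac{e^{-\theta^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}},$$
which gives the first two assertions. The listed properties of $v$ follow from its definition.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. By Mehler's expansion, $p(\theta,\rho)=\sum_{k\ge0}a_k\rho^k$ with $a_k\ge0$, $a_0=(1-\Phi(\theta))^2$ and $a_1=\varphi(\theta)^2$. Mills' ratio gives $a_0\le\pi a_1/2$. Put $\Sigma=\sum_{k\ge1}a_k/(k+1)$. Then $\Psi(\theta,1)=a_0+\Sigma\le(1+\pi)\Sigma$. Since $\mathbf ER^k\le2/3$ for $k\ge1$, we also have $v(\theta)\ge\Sigma/3$. □

**Lemma 2** *Let $d=1$ and $\alpha=\omega/\omega'-1\in(0,1)$. Let $\rho(x)$ be $\omega$ times the length of the intersection of the cells of $\mathcal C_\omega$ and $\mathcal C_{\omega'}$ that contain $x$. If $g$ is bounded by one and 1-Lipschitz on $[0,1]$, then the average of $g(\rho(x))$ over any interval of length $\ell$ is*
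$$\int_0^12y\,g(y)\,dy+O\Big(\alpha+\frac1{\ell(\omega-\omega')}\Big),$$
*with an absolute implied constant.*

**Proof.** We may assume that $\ell(\omega-\omega')$ is large. Rescale so that the grids are $\mathbb Z$ and $(1+\alpha)\mathbb Z$. Consider the $j$th cell of the second grid, and let $y$ be the fractional part of $j\alpha$. If $y\le1-\alpha$, the first grid cuts this cell into pieces of lengths $1-y$ and $y+\alpha$. Otherwise the pieces have lengths $1-y$, $1$ and $y+\alpha-1$. In either case the integral of $g(\rho)$ over the cell is $\bar g(y)+O(\alpha)$, where
$$\bar g(y)=(1-y)g(1-y)+yg(y).$$
As $\bar g(0)=\bar g(1)$, the periodic extension of $\bar g$ is Lipschitz. Its average over $k$ consecutive multiples of $\alpha$ is therefore $\int_0^1\bar g+O(\alpha+1/(k\alpha))$. The interval contains $k=\ell\omega'+O(1)$ whole cells, and $\int_0^1\bar g=\int_0^12yg(y)\,dy$. □

**Lemma 3** *Let $F$ be a symmetric function of an i.i.d. sample of independent Poisson size $N$. If adding a point changes $F$ by at most one, then $\|F-\mathbf EF\|_q\le C_q(1+\sqrt{\mathbf EN})$ for all $q\ge2$.*

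**Proof.** Given $N$, the bounded difference inequality bounds the conditional $L_q$ norm of $F-\mathbf E\{F\mid N\}$ by $C_q\sqrt N$. Moreover, $\mathbf E\{F\mid N\}$ is a 1-Lipschitz function of $N$. It remains to note that $\|\sqrt N\|_q$ and $\|N-\mathbf EN\|_q$ are at most $C_q(1+\sqrt{\mathbf EN})$. □

**Lemma 4** *For any partitions, almost surely,*
$$K_n(\mathcal P_n)-\mathbf EK_n(\mathcal P_n)=Z(n,\mathcal P_n)+O\big(\sqrt{n\log\log n}\big).$$
*If (8) holds and $Q(0)=0$, then $O$ may be replaced by $o$. In that case, moreover, the sets $B_{k,n}=\{x:s(x)S_k(A_n(x))\le0\}$ have the following property. For every $\varepsilon>0$ there is $c>0$ such that*
$$\mathbf P\{\mu(B_{k,n})>\varepsilon\}\le e^{-cn}\quad\text{for all large }n\text{ and all }k\ge n/2.\tag{17}$$

**Proof.** By (10), $|K_{N_n}(\mathcal P_n)-K_n(\mathcal P_n)|\le|N_n-n|$. The right side has mean at most $\sqrt n$, and a.s. it is eventually at most $r=\lceil2\sqrt{n\log\log n}\rceil$. This proves the first assertion.

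Assume (8) and $Q(0)=0$, and put
$$\Delta=\int\Big|\frac{S_k(A_n(x))}{k\mu(A_n(x))}-D(x)\Big|\,\mu(dx).$$
The integrand is at least $|D|$ on $B_{k,n}$, so $\mu(B_{k,n})\le Q(u)+\Delta/u$ for every $u>0$. Let $D_n(x)$ be the $\mu$-average of $D$ over $A_n(x)$. Then
$$\mathbf E\Delta\le\int|D_n-D|\,d\mu+\sum_{A\in\mathcal P_n}\min\big(2\mu(A),\sqrt{\mu(A)/k}\big).$$
The first term tends to zero by (8), on approximating $D$ in $L_1(\mu)$ by continuous functions of compact support. The second tends to zero uniformly in $k\ge n/2$, by (8) and the Cauchy–Schwarz inequality applied to the cells meeting a large ball. Changing one observation changes $\Delta$ by at most $2/k$. Choose $u$ with $Q(u)<\varepsilon/2$; the bounded difference inequality then gives (17).

By (10), on the event $|N_n-n|\le r$,
$$|K_{N_n}(\mathcal P_n)-K_n(\mathcal P_n)|\le\sum_{k=n-r}^{n+r-1}I_{\{X_{k+1}\in B_{k,n}\}}.$$
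By (17), a.s. for large $n$ all the sets in this sum have measure at most $\varepsilon$. The indicators of $\{X_{k+1}\in B_{k,n},\ \mu(B_{k,n})\le\varepsilon\}$ have conditional means at most $\varepsilon$. By Azuma's inequality their sum exceeds $4\varepsilon r$ with probability at most $e^{-4\varepsilon^2r}$, which is summable in $n$. As $\varepsilon$ is arbitrary, the difference is $o(r)$ a.s. □

**Lemma 5** *There is an absolute constant $C$ such that, for every partition $\mathcal P$ and all integers $0\le r\le n$,*
$$\mathbf E\max_{k=n,\ldots,n+r}\big(Z(k,\mathcal P)-Z(n,\mathcal P)\big)^4\le Cr^2.$$

**Proof.** Take integers $n\le t'<t\le2n$ and put $u=t-t'\le t'$. Fix a cell $A$ with $\mu(A)>0$, and let $\tau=\int_AD\,d\mu$. We may assume $\tau\ge0$, the other case being symmetric. Write $\tilde S_t=S_{N_t}(A)$, and let $\tilde S_t^-$ be its negative part.

Since $|\tilde S_t|=\tilde S_t+2\tilde S_t^-$, the contribution of $A$ to $K_{N_t}-K_{N_{t'}}$ has two parts. One is a compound Poisson variable with jumps bounded by one and intensity at most $u\mu(A)$. The other is $\tilde S_t^--\tilde S_{t'}^-$, and
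$$|\tilde S_t^--\tilde S_{t'}^-|\le|\tilde S_t-\tilde S_{t'}-u\tau|+u\tau I_{\{\tilde S_{t'}<0\}}.$$
Chernoff's bound gives $\mathbf P\{\tilde S_{t'}<0\}\le\exp(-t'\tau^2/(2\mu(A)))$. For $q=2,4$, the $q$th moment of the last term is therefore at most
$$C(u^2\mu(A)/t')^{q/2}\le C(u\mu(A))^{q/2}.$$
So the centered contribution of $A$ has variance at most $Cu\mu(A)$ and fourth moment at most $C(u\mu(A)+u^2\mu(A)^2)$. Summing over the independent cells gives
$$\mathbf E\big(Z(t,\mathcal P)-Z(t',\mathcal P)\big)^4\le Cu^2.$$
Hence the largest increment over the consecutive intervals of length $2^l$ in $[n,n+r]$ has $L_4$ norm at most $C(r2^l)^{1/4}$. Summing over $2^l\le r$ bounds the $L_4$ norm of the maximum by $C\sqrt r$. □

## References

Beirlant, J., Györfi, L. and Lugosi, G. (1994). On the asymptotic normality of the $L_1$- and $L_2$-errors in histogram density estimation. *Canadian J. Statistics*, **22**, 309–318.

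Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, **42**, 1564–1597.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm*, **121**.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, **3**, 100–118.

Gao, F. (2008). Moderate deviations and law of the iterated logarithm in $L_1(\mathbb R^d)$ for kernel density estimators. *Stochastic Processes and their Applications*, **118**, 452–473.

Giné, E. and Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli*, **10**, 721–752.

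Györfi, L. and Horváth, M. (1998). On the asymptotic normality of a resubstitution error estimate. In *Advances in Data Science and Classification*, Springer, 197–204.

Horváth, M. (1999). On error estimation for the partitioning classification rule. In *Computational Learning Theory (EuroCOLT'99)*, Springer. doi:10.1007/3-540-49097-3_20.

Hu, T.-C. and Weber, N. C. (1992). On the rate of convergence in the strong law of large numbers for arrays. *Bulletin of the Australian Mathematical Society*, **45**, 479–482.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.
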